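\documentclass{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\be}{{\boldsymbol{e}}}

\title{History PCA: A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Yang, Hsieh and Wang for History PCA. The theorem says that after $n$ blocks of data the squared sine of the angle to the top eigenvector is $O(\V/((2\gamma-1)n))$. Here $\V$ is the variance of a block and $\gamma$ is the eigengap, and the data are scaled, as in the original proof, so that $2\gamma>1$. That proof rests on a fourth moment analysis of products of random matrices. We follow a single vector instead, and use only Pythagoras' theorem, Markov's inequality and the density of one scalar Gaussian. The argument takes about a page and quotes no result on PCA or random matrices. It gives the leading constant $4/\delta$ at failure probability $\delta$, in every dimension, and does not need bounded data. Two examples show that the scaling and a lower order term are both necessary.
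\end{abstract}

\section{Introduction}

Streaming principal component analysis (PCA) estimates the leading eigenvectors of a covariance matrix from one pass over the data, without ever storing a $d\times d$ matrix. History PCA, due to Yang, Hsieh and Wang \cite{YHW}, does this by averaging each new block of data with a low-rank summary of the earlier blocks. Their main theorem gives an $O(1/n)$ error bound for the rank-$1$ method with one inner iteration, which is Oja's algorithm \cite{Oja} with step sizes $1,1,\frac12,\frac13,\dots$.

Although the update fits on one line, its analysis has been long. A random starting vector is almost orthogonal to the top eigenvector, and noise can cancel the little overlap that it has. The standard remedy is to study the whole product of the update matrices and to show that a quadratic function of this product concentrates. History PCA has the added difficulty that its first steps are too large for such concentration to hold.

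Our proof rests on two observations. First, the early steps need no concentration, because a matrix $I+\eta A$ with $A\succeq0$ never shortens a vector. The overlap is then controlled by a single \emph{entry} of the later product, and second moments suffice for that. Second, this control may be very crude. We use it only to show that the iterate is close to the top eigenvector at some fixed time. Restarting the same estimates from that time moves every loss, including the dimension, into a lower order term.

We prove the theorem under the normalization $2(\lambda_1-\lambda_2)>1$, which the proof in \cite{YHW} imposes by rescaling the data. The statement in \cite{YHW} does not display this condition, but we show that it is false without it.

Section~\ref{sec:related} reviews earlier proofs and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:examples} gives the two examples. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:thm}.

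\section{Related Work}
\label{sec:related}

\subsection{Analyses of the Matrix Product}

Let $B_n$ be the product of the first $n$ update matrices and $\bv$ the top eigenvector. Jain et al.\ \cite{JJKNS} compare two Gaussian quadratic forms to reduce the error of Oja's algorithm to the ratio between the trace of $B_nB_n^\top$ on $\bv^\perp$ and $\bv^\top B_nB_n^\top\bv$. They then estimate $\|\E B_nB_n^\top\|_2$, the mean of the numerator, and the mean and variance of the denominator. The last of these is a fourth moment, and the result assumes bounded data and small steps. Yang et al.\ \cite{YHW} invoke this analysis after removing the first $n_0$ steps with a further lemma, whose constant absorbs the condition number of $B_{n_0}B_{n_0}^\top$. Pham et al.\ \cite{PRS} recently extended the theorem of \cite{JJKNS} to $k$ eigenvectors.

The simplest earlier analysis that we know is that of Gu et al.\ \cite{GKTY}, who showed in 2026 that second moments are enough. They keep the comparison of quadratic forms and bound the distance between $B_n$ and $\E B_n$. Their key step is a weak majorization of the spectrum of $\E B_nB_n^\top$, proved by induction with Ky Fan norms and von Neumann's trace inequality. Their result needs no eigengap and is optimal up to logarithmic factors. Our aim is narrower. We prove the theorem of \cite{YHW}, and do not recover the gap-free guarantee of \cite{GKTY} or the short burn-in times that these works obtain with other step sizes.

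\subsection{Ideas Used in This Paper}

Several ingredients of our proof are known. Huang et al.\ \cite{HNTW} divide each factor of a random product by the norm of its mean, split it into mean and fluctuation, and apply Pythagoras' theorem. Inequality~\eqref{eq:stay} below is a vector version of their estimate. Our recursion for the orthogonal component is a vector version of the trace recursion in \cite{JJKNS}, where Gaussian anti-concentration of the start is also used. The unnormalized iterate was studied by Shamir \cite{Shamir} and by Kumar and Sarkar \cite{KS}. Allen-Zhu and Li \cite{AL} and Huang et al.\ \cite{HNW} divide the run into a warm-up phase and a local phase. Recursions with steps of order $1/t$, and the threshold $\frac12$ that comes with them, go back to Chung \cite{Chung}; see Balsubramani et al.\ \cite{BDF} for the role of the step size constant in PCA. Our contribution is to combine these ideas with the two observations above, so that one elementary lemma serves both phases.

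\section{Problem Setting and Background}
\label{sec:setting}

The data arrive in independent blocks $X_1,X_2,\ldots\in\R^{B\times d}$, with $d\ge2$. The matrices $A_t=\frac1BX_t^\top X_t$ are therefore independent, symmetric and positive semidefinite. The assumptions of \cite{YHW} are:
\begin{itemize}
\item $\E A_t=\Sigma$, where $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$;
\item $\|A_t-\Sigma\|_2\le M$ almost surely;
\item $\|\E(A_t-\Sigma)^2\|_2\le\V$.
\end{itemize}
We will not use the second assumption. Write $\gamma=\lambda_1-\lambda_2$, let $\bv$ be a unit eigenvector for $\lambda_1$, and let $P=I-\bv\bv^\top$. Vector norms are Euclidean. The error of a nonzero vector $\bz$ is
\[
\sin^2(\bz,\bv)=\|P\bz\|^2/\|\bz\|^2 ,
\]
which does not change when $\bz$ is rescaled.

\section{Proposed Analysis}
\label{sec:analysis}

\subsection{The Algorithm: History PCA (Rank-$1$)}

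History PCA draws $\bg\sim N(0,I)$ independently of the data and normalizes $(I+A_1)\bg$ to get $\bw_1$. With one inner iteration ($m=1$), it gets $\bw_{t+1}$ by applying $\frac{t}{t+1}\bw_t\bw_t^\top+\frac1{t+1}A_{t+1}$ to $\bw_t$ and normalizing. Since $\bw_t$ is a unit vector, $\bw_{t+1}$ is proportional to $(tI+A_{t+1})\bw_t$. Hence $\bw_n$ is proportional to $B_n\bg$, where
\[
B_n=(I+\eta_nA_n)\cdots(I+\eta_1A_1),\qquad \eta_1=1,\qquad \eta_t=\tfrac1{t-1}\quad(t\ge2).
\]
Each factor is symmetric with eigenvalues at least $1$, so
\begin{equation}
\|B_n^\top\bx\|\ge\|\bx\|\qquad\text{for all }\bx\in\R^d.
\label{eq:expand}
\end{equation}
In particular the invertibility of $B_n$, which is a hypothesis in \cite{YHW}, always holds.

To restart the algorithm at a time $s\ge1$, put
\[
T_{s,n}=F_{n-1}\cdots F_s,\qquad F_t=\frac{tI+A_{t+1}}{t+\lambda_1},\qquad T_{s,s}=I.
\]
Then $\bw_n$ is proportional to $T_{s,n}\bw_s$ for $n\ge s$, and $T_{s,n}$ is independent of $(\bg,A_1,\dots,A_s)$.

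\subsection{Theoretical Analysis}

In this subsection and in the appendices we assume $2\gamma>1$. The following is the main theorem of \cite{YHW}. Their Theorem~2 is the same statement with $n+n_0$ in place of $n$.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$ and $\V>0$, and let $n_0$ be the least integer exceeding $\max\bigl(4M,\,18\frac{\V+\lambda_1^2}{\log(1+\delta/100)}\bigr)$. For each $n>n_0$, with probability at least $1-\delta$, rank-$1$ History PCA with $m=1$ satisfies
\[
\sin^2(\bw_n,\bv)\le\varepsilon_n,\qquad\text{where}\quad
\varepsilon_n=O\Bigl(\frac{\V}{2(\lambda_1-\lambda_2)-1}\,\frac1n\Bigr).
\]
The implied constant is $4/\delta+o(1)$ as $n\to\infty$.
\end{theorem}

Set $h=\delta/100$. The only property of $n_0$ that we need is
\begin{equation}
e^{2\V/n_0}\le1+h,
\label{eq:n0}
\end{equation}
and from now on $n_0$ may be any positive integer with this property. Define
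\[
R(s,n)=\frac{\V}{(2\gamma-1)n}+\Bigl(\frac{s+\lambda_1}{n+\lambda_1}\Bigr)^{2\gamma}.
\]
The proof uses one lemma. It says that, in mean square, the steps after time $n_0$ barely increase the distance to $\bv$, and that they shrink the component orthogonal to $\bv$.

\begin{lemma}
\label{lem:main}
For every unit vector $\bu$ and all $n\ge s\ge n_0$,
\begin{align}
\E\|T_{s,n}\bu-\bv\|^2&\le\|\bu-\bv\|^2+h,\label{eq:stay}\\
\E\|PT_{s,n}\bu\|^2&\le(1+h)R(s,n).\label{eq:shrink}
\end{align}
\end{lemma}

We apply the lemma twice. Started at time $n_0$, it shows together with \eqref{eq:expand} that the iterate is close to $\pm\bv$ at a later time $n_1$. Started at time $n_1$, it gives the rate. The result is the following explicit bound.

\begin{theorem}
\label{thm:explicit}
Let $\delta\in(0,1)$, $\sigma=\sqrt{\lambda_1^2+\V}$ and $L=d\,(e^2n_0)^{2\sigma}$. Let $n_1\ge n_0$ be the least integer with $L\,R(n_0,n_1)\le h^3$. For each $n\ge1$, with probability at least $1-\delta$,
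\[
\sin^2(\bw_n,\bv)\le\frac4\delta\left(\frac{\V}{(2\gamma-1)n}+\Bigl(\frac{n_1+\lambda_1}{n+\lambda_1}\Bigr)^{2\gamma}\right).
\]
\end{theorem}

The integer $n_1$ exists because $R(n_0,n)\to0$, and it depends only on $d,\delta,\lambda_1,\lambda_2,\V$ and $n_0$. Since $2\gamma>1$, the second term of the bound is $o(1/n)$, and Theorem~\ref{thm:main} follows. The proof in \cite{YHW} likewise absorbs a term of order $n^{-2\gamma}$ into the $O(\cdot)$. Its prefactor is $c\log(1/\delta)/\delta^2$ where ours is $4/\delta$.

\subsection{Extending to Small Eigengaps}
\label{sec:small}

For an arbitrary gap $\gamma>0$, one can follow \cite{YHW} and run the algorithm on the matrices $\alpha A_t$ with $2\alpha\gamma>1$. Theorem~\ref{thm:explicit} then has leading term $4\alpha^2\V/(\delta(2\alpha\gamma-1)n)$, which equals $4\V/(\delta\gamma^2n)$ at $\alpha=1/\gamma$.

The proof also covers unscaled data with $0<2\gamma\le1$. Unrolling the recursion \eqref{eq:perp} in Appendix~\ref{app:lemma} gives \eqref{eq:shrink} with $R(s,n)$ replaced by $\prod_{t=s}^{n-1}\rho_t^2+\sum_{t=s}^{n-1}a_t\prod_{j=t+1}^{n-1}\rho_j^2$. By \eqref{eq:prod}, for fixed $s$ this is $O(n^{-2\gamma}\sum_{t\le n}t^{2\gamma-2})$, which tends to zero. Appendix~\ref{app:thm} then applies unchanged for $n\ge n_1$. The error is $O(n^{-2\gamma})$ if $2\gamma<1$, and $O(n^{-1}\log n)$ if $2\gamma=1$.

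\section{Examples}
\label{sec:examples}

The two examples in this section are not part of the proof. They show that two stronger readings of the theorem in \cite{YHW} are false. In both, $d=2$, $B=1$, $\bv=\be_1$, and the samples are bounded, centered and i.i.d.

\subsection{The Scaling Is Necessary}

Let the samples be $\xi_t\be_1$, where $\xi_t$ is bounded and symmetric with $\E\xi_t^2=\gamma<\frac12$. Then
\[
\frac1{\sin^2(\bw_n,\bv)}=1+\frac{g_1^2}{g_2^2}\,Y_n^2,\qquad Y_n=\prod_{t=1}^n(1+\eta_t\xi_t^2),\qquad \E Y_n\le(e^2n)^\gamma .
\]
By Markov's inequality $Y_n/\sqrt n\to0$ in probability, so $n\sin^2(\bw_n,\bv)\to\infty$ in probability. Thus the rate $\V/(|2\gamma-1|n)$ printed in \cite{YHW} does not extend to $2\gamma<1$, and the exponent in Section~\ref{sec:small} is the right one.

\subsection{The Lower Order Term Is Necessary}

One might hope to replace $n_1$ by $n_0$ in Theorem~\ref{thm:explicit}, at the cost of a factor depending on $d$, $\delta$ and the eigenvalues. The last display in \cite{YHW} would give this if its constant did not contain the condition number mentioned in Section~\ref{sec:related}. No such bound holds.

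For a large integer $K$, let a sample be $\pm\sqrt{3K}\,\be_1$ with probability $1/K$ and $\pm\sqrt{2K/(K-1)}\,\be_2$ otherwise, with a fair sign. Then $\Sigma=\operatorname{diag}(3,2)$. For $\delta=\frac14$, the parameters $M$, $\V$ and $n_0$ of Theorem~\ref{thm:main} are all $O(K)$. Take $n=\lfloor K^{4/3}\rfloor$, so that $R(n_0,n)\to0$ as $K\to\infty$.

With probability tending to $1/e$, the first $K$ samples all lie along $\be_2$. They then fix the first coordinate of $\bg$ and multiply the second by at least $\prod_{t\le K}(1+2\eta_t)\ge K^2$. The remaining steps do not shrink the second coordinate, and they multiply the first by a factor of mean $\prod_{j=K}^{n-1}(1+3/j)\le(n/K)^3\le K$. With probability tending to $1$, this factor is at most $K^{3/2}$ and $|g_1|\le K^{1/2}|g_2|$. So $\sin^2(\bw_n,\bv)\ge\frac12$ with probability at least $1/e-o(1)>\delta$.

\section{Conclusions}

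The convergence theorem for History PCA follows from two second moment bounds on a single vector, each used twice. The proof needs no fourth moments, no comparison of Gaussian quadratic forms, no trace or majorization inequalities and no condition numbers. It also removes the boundedness and invertibility hypotheses and gives an explicit leading constant.

\appendix

\section{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}

\begin{proof}
For $t\ge s$ let $\bz_t=T_{s,t}\bu$, so that
\[
\bz_{t+1}=\frac{tI+\Sigma}{t+\lambda_1}\,\bz_t+\frac{A_{t+1}-\Sigma}{t+\lambda_1}\,\bz_t .
\]
The first matrix fixes $\bv$ and acts on $\bv^\perp$ with norm $\rho_t=\frac{t+\lambda_2}{t+\lambda_1}<1$. Given $\bz_t$, the second term has mean zero and mean squared norm at most $a_t\|\bz_t\|^2$, where $a_t=\V/(t+\lambda_1)^2$. Hence $\E\,\bv^\top\bz_t=\bv^\top\bu$ for all $t$, and $\E\|\bz_{t+1}\|^2\le(1+a_t)\E\|\bz_t\|^2$ by Pythagoras' theorem. Since $\sum_{t\ge s}a_t\le2\V/n_0$, condition \eqref{eq:n0} gives $\E\|\bz_t\|^2\le1+h$. Therefore
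\[
\E\|\bz_n-\bv\|^2\le(1+h)-2\bv^\top\bu+1=\|\bu-\bv\|^2+h,
\]
which is \eqref{eq:stay}.

Applying $P$ before Pythagoras' theorem gives
\begin{equation}
\E\|P\bz_{t+1}\|^2\le\rho_t^2\,\E\|P\bz_t\|^2+(1+h)a_t .
\label{eq:perp}
\end{equation}
The sequence $b_t=\frac{\V}{(2\gamma-1)(t+\lambda_2)}$ satisfies
\[
\rho_t^2b_t+a_t=\frac{\V}{2\gamma-1}\cdot\frac{t+\lambda_1+(\gamma-1)}{(t+\lambda_1)^2}
\le\frac{\V}{2\gamma-1}\cdot\frac1{t+\lambda_1-(\gamma-1)}=b_{t+1}.
\]
So the difference $D_t=\E\|P\bz_t\|^2-(1+h)b_t$ obeys $D_{t+1}\le\rho_t^2D_t$. As $D_s\le1$ and $\rho_t=1-\frac{\gamma}{t+\lambda_1}$, we see that $D_n$ is at most
\begin{equation}
\prod_{t=s}^{n-1}\rho_t^2\le\exp\Bigl(-\sum_{t=s}^{n-1}\frac{2\gamma}{t+\lambda_1}\Bigr)\le\Bigl(\frac{s+\lambda_1}{n+\lambda_1}\Bigr)^{2\gamma}.
\label{eq:prod}
\end{equation}
Together with $b_n\le\V/((2\gamma-1)n)$, this proves \eqref{eq:shrink}.
\end{proof}

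\section{Proof of Theorem~\ref{thm:explicit}}
\label{app:thm}

\begin{proof}
\emph{From time $n_0$ to time $n_1$.}
Let $T=T_{n_0,n_1}$ and $\bz=TB_{n_0}\bg$, a multiple of $\bw_{n_1}$. For any fixed $\bx$,
\[
\E\|(I+\eta_tA_t)\bx\|^2\le\bigl((1+\eta_t\lambda_1)^2+\eta_t^2\V\bigr)\|\bx\|^2\le e^{2\sigma\eta_t}\|\bx\|^2 .
\]
Since $\sum_{t\le n_0}\eta_t\le2+\log n_0$, we have $\E\|B_{n_0}\bg\|^2\le L$. Applying \eqref{eq:shrink} conditionally on $B_{n_0}\bg$ gives $\E\|P\bz\|^2\le(1+h)L\,R(n_0,n_1)\le2h^3$.

Given all the data, $\bv^\top\bz$ is a centered Gaussian. By \eqref{eq:expand}, its standard deviation is
\[
\|B_{n_0}^\top T^\top\bv\|\ge\|T^\top\bv\|\ge\bv^\top T\bv\ge1-\|T\bv-\bv\| .
\]
By \eqref{eq:stay} with $\bu=\bv$ and Markov's inequality, this is at least $\frac12$ except with probability at most $4h$. When it is at least $\frac12$, the Gaussian has density less than $1$. Hence $\Pr(\|\bz\|\le h)\le\Pr(|\bv^\top\bz|\le h)\le4h+2h$, and
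\[
\E\sin^2(\bw_{n_1},\bv)\le\Pr(\|\bz\|\le h)+h^{-2}\,\E\|P\bz\|^2\le8h .
\]

\emph{From time $n_1$ to time $n$.}
Let $\varepsilon=4R(n_1,n)/\delta$ be the claimed bound. It exceeds $1$ if $n<n_1$, so assume $n\ge n_1$. Choose $\bu=\pm\bw_{n_1}$ with $\bv^\top\bu\ge0$. Then $\|\bu-\bv\|^2=2(1-\bv^\top\bu)\le2\sin^2(\bu,\bv)$, which has mean at most $16h$. Let $\bz'=T_{n_1,n}\bu$, a multiple of $\bw_n$. Lemma~\ref{lem:main}, applied conditionally on $\bu$, gives
\[
\E\|\bz'-\bv\|^2\le17h,\qquad \E\|P\bz'\|^2\le(1+h)R(n_1,n).
\]
If $\sin^2(\bw_n,\bv)>\varepsilon$, then $\varepsilon^{-1}\|P\bz'\|^2+\|\bz'-\bv\|^2>\|\bz'\|^2+\|\bz'-\bv\|^2\ge\frac12$. By Markov's inequality,
\[
\Pr\bigl(\sin^2(\bw_n,\bv)>\varepsilon\bigr)\le2\Bigl(\frac{(1+h)\delta}{4}+17h\Bigr)<\delta .\qedhere
\]
\end{proof}

\end{document}
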